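\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\un}{\mathrm{un}}

\title{The Exact Worst-Case Price of Minimum Guarantees\\ in Retirement Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang, Wong and Yam recently solved a retirement problem, in a Black--Scholes market with constant mortality, in which a fund must keep both its benefit rate and its wealth above fixed floors. In their baseline experiments the floors cost about one percent of utility. This article determines how large the cost can be when the utilities of benefits and of running wealth are arbitrary nonnegative, continuous and nondecreasing functions, the first of them concave. We attach an explicit index to each contract. Suppose that one contract has a weakly higher benefit floor than another, and a weakly larger gap between its wealth floor and the capitalized benefit floor. We prove that it is at least as good for all utilities if and only if its index is at least as large. This gives the exact worst-case loss from the guarantees. In the three baseline scenarios the worst-case utility loss lies between $66\%$ and $76\%$, and it is approached by power utilities that satisfy all the original assumptions. In the same market, a wealth floor alone costs at most about $36\%$ of the capital. A refinement under a lower bound on risk aversion is sharp as the benefit floor tends to zero. When the wealth floor exceeds the capitalized benefit floor, we also find the least preference-free upper bounds on optimal investment and payout, and show that raising the benefit floor can multiply the risky position by an arbitrarily large factor.

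\smallskip\noindent\textbf{Mathematics Subject Classification:} 49L12; 91G05; 91G10
\end{abstract}

\section{Introduction}
A guarantee protects a retiree in bad markets by removing strategies that she might otherwise have chosen. The cost of this restriction depends on her preferences, which the designer of a retirement product seldom knows. It is therefore useful to know how much additional capital compensates \emph{every} client for a given guarantee.

\subsection{The Price of Minimum Guarantees}
We study this question in the model of Ren, Wang, Wong and Yam \cite{RWWY}. A manager invests a lump sum $x_0$ and pays lifelong benefits. The benefit rate must be at least $b_0$, and the fund must stay above $\alpha x_0$. The objective adds a utility $U_1$ of benefits to a utility $U_2$ of running wealth. The latter collects fees and bequest and need not be concave.

That article constructs a classical value function for general utilities and bounds the optimal investment and payout by linear functions of wealth. Its experiments, which use particular power utilities, suggest that the guarantees cost little and that tighter guarantees make investment more conservative. We determine how far the bounds can be improved, and how far the two numerical findings extend to the general utilities that the theory allows.

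\subsection{Related Works}
Without wealth utility and without a benefit floor, a wealth floor is equivalent to a ban on borrowing against a constant income. This problem was treated by He and Pag\`es \cite{HP} and by El Karoui and Jeanblanc-Picqu\'e \cite{EJ}, who give a closed form for HARA utility. Our comparison functions are these known power-utility solutions, rescaled, together with their limit at the critical exponent. Wealth-equivalent costs have been computed for specified utilities, for instance by Munk \cite{Munk} for liquidity constraints and by Jensen and S\o rensen \cite{JS} for interest rate guarantees. We are not aware of an earlier exact bound that is uniform in the preferences, even when $U_2=0$.

Running wealth utility makes the dual equation nonlinear. Regularity in this setting is studied in \cite{DFG,FGG,TZ}, and in \cite{RWWY} under both floors. We use the existence and verification results of the preprint \cite{RWWY}, restated as Theorem~\ref{thm:source}.

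We also borrow the dual change of variables of \cite{KLSS}, the comparison of risk aversion of Pratt \cite{Pratt}, and Black's equation for the risk tolerance, which is used for comparative statics in \cite{Xia,KZ}. Our extremal investment rule is known in special cases. When the wealth floor equals the capitalized benefit floor, it is the goal-reaching rule of Browne \cite{Browne}. It also describes the zero-consumption region of \cite{GPS}. Here we need, and prove, that it bounds the optimal investment for all the utilities of Theorem~\ref{thm:source}.

\subsection{Contributions}
\subsubsection{Results and Methodology}
Our main result is Theorem~\ref{thm:main}. For two contracts that are ordered by tightness, in the sense of Section~\ref{sec:form}, a single explicit index decides whether the tighter one is at least as good for all utilities. Corollary~\ref{cor:loss} deduces the exact worst-case loss, both in wealth and in the relative utility measure of \cite{RWWY}. Theorem~\ref{thm:averse} refines the bound for more risk-averse clients, and is sharp in the limit of a vanishing benefit floor.

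The difficulty is that $U_2$ rules out explicit solutions. We show that the \emph{difference} of the dual value functions for two wealth floors is nevertheless a subsolution of a linear Cauchy--Euler equation. Factoring this equation gives a first-order inequality between the two value functions in which neither utility appears. A universal bound on risk tolerance then turns the inequality into a comparison with an explicit function.

When the wealth floor exceeds the capitalized benefit floor, the same function gives the least upper bounds on investment and payout (Theorem~\ref{thm:policy}). It also yields an example, with S-shaped $U_2$, in which a higher benefit floor sharply increases risk-taking (Theorem~\ref{thm:example}).

\subsubsection{Numerical Experiments}
The baseline utility losses reported in \cite{RWWY} are $1.12\%$, $0.66\%$ and $0.89\%$. With the same market and floors, their suprema over preferences are $72.5\%$, $66.5\%$ and $75.1\%$. The reported values thus reflect the chosen utilities, and the assumptions of the model do not force the loss to be small.

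\subsection{Outline}
Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:dp} introduces the extremal functions. Section~\ref{sec:price} determines the price of the guarantees, and Section~\ref{sec:policy} treats the optimal strategies. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}
Fix positive constants $r$, $\theta$, $\sigma$ and $\delta$. They are the net interest rate, the market price of risk, the volatility, and the sum of the discount and mortality rates. Let $W$ be a Brownian motion. A strategy is a progressively measurable pair $(b,\varphi)$ with $\int_0^T(|b|+\varphi^2)\md t<\infty$ a.s.\ for all $T$. The fund evolves as
\[
\md X(t)=\bigl[rX(t)-b(t)+\theta\varphi(t)\bigr]\md t+\varphi(t)\md W(t),\qquad X(0)=x .
\]
Here $\varphi=\sigma\pi X$, where $\pi$ is the proportion held in the risky asset.

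A \emph{contract} is a triple $C=(x,\beta,c)$ with \emph{reserve} $\beta\ge0$, \emph{buffer} $c\ge0$ and capital $x\ge\beta+c$. A strategy is admissible for $C$ if
\[
b(t)\ge r\beta\quad\text{and}\quad X(t)\ge\ell:=\beta+c\qquad\text{for a.e. }t\ge0,\text{ a.s.}
\]
In the notation of \cite{RWWY}, $\beta=b_0/r$ and $\ell=\underline x=\max\{\alpha x_0,b_0/r\}$. We call $C$ \emph{tighter} than $C'=(x',\beta',c')$ if $\beta\ge\beta'$ and $c\ge c'$. For a pair of utilities $U=(U_1,U_2)$, define
\[
V_U(C):=\sup\mE\int_0^\infty e^{-\delta t}\bigl[U_1(b(t))+U_2(X(t))\bigr]\md t,
\qquad V_U^{\un}(x):=V_U(x,0,0),
\]
where the supremum is over admissible strategies. We often omit the subscript $U$.

Put $a:=\theta^2/2$. Let $p>1$ and $-q<0$ be the roots of $a\lambda(\lambda-1)+(r-\delta)\lambda-r=0$, called $p_1$ and $-p_2$ in \cite{RWWY}. Then
\begin{equation}\label{eq:roots}
r=apq,\qquad \delta=a(p-1)(q+1),\qquad \delta+a-r=a(p-q).
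\end{equation}
We also set
\[
\gamma_*:=1-\frac1p,\qquad \kappa:=\frac q{q+1}.
\]
For $\gamma\in(0,1)$, Assumption~2 of \cite{RWWY} reads $\delta>r\gamma+a\gamma/(1-\gamma)$ and is equivalent to $\gamma<\gamma_*$. It gives the standard estimate (see \cite[Remark~3.4]{RWWY})
\begin{equation}\label{eq:moment}
\mE\int_0^\infty e^{-\delta t}\bigl[b(t)^\gamma+X(t)^\gamma\bigr]\md t\le \mathrm{const}\cdot x^\gamma ,
\end{equation}
uniformly over admissible strategies.

We use three classes of utilities.
\begin{itemize}
\item The class $\cU$ consists of all pairs of nonnegative, continuous, nondecreasing functions on $[0,\infty)$ with $U_1$ concave. The value $V_U$ may be infinite.
\item A \emph{bounded pair} for the reserve $\beta$ consists of bounded functions with these properties, with $U_1$ defined on $[r\beta,\infty)$ and $U_2$ on $[\beta,\infty)$.
\item A \emph{regular pair} for the reserve $\beta$, with exponent $\gamma\in(0,\gamma_*)$, consists of positive functions $U_1\in C^3([r\beta,\infty))$ and $U_2\in C^2([\beta,\infty))$ such that $U_1'>0$, $U_1''<0$, $U_1(\infty)=\infty$, $U_1'(t)=O(t^{\gamma-1})$ at infinity, $U_2'>0$, and $U_2$ is globally $\gamma$-H\"older.
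\end{itemize}
For $\beta>0$, regular pairs satisfy Assumptions~1--5 of \cite{RWWY}.

Two reductions will be used repeatedly. By monotone convergence, the values for the truncated pairs $(U_1\wedge k,U_2\wedge k)$ increase to $V_U$. Also, subtracting $(r\beta,\beta)$ from $(b,X)$ gives
\begin{equation}\label{eq:translate}
V_U(x,\beta,c)=V_{\tilde U}(x-\beta,0,c),\qquad \tilde U:=\bigl(U_1(\cdot+r\beta),\,U_2(\cdot+\beta)\bigr).
\end{equation}

\begin{lemma}\label{lma:basic}
\begin{enumerate}
\item[(i)] For nondecreasing utilities and $s,t\ge0$,
\[
V(x+s+t,\beta+s,c+t)\ge V(x,\beta,c).
\]
In particular, $V$ is nondecreasing in $x$.
\item[(ii)] Let $U$ be a bounded pair for the reserve $\beta$, and let $\gamma\in(0,\gamma_*)$. There are regular pairs $U^k$ with exponent $\gamma$ such that $V_{U^k}(C)\to V_U(C)$ for every contract $C$ with reserve at least $\beta$.
\end{enumerate}
\end{lemma}
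The proof is given in Appendix~\ref{app:form}.

\section{Dynamic Programming Method and Extremal Functions}\label{sec:dp}
For a regular pair and $z>0$, let $D(z):=\max_{b\ge r\beta}\{U_1(b)-bz\}$, and let $I(z)$ be the maximizer. Then $I$ is nonincreasing and $D'=-I$.

\begin{theorem}[{\cite[Theorems~3.5, 4.9 and~4.11]{RWWY}}]\label{thm:source}
Let $\beta\ge0$ and $c>0$, and let $U$ be regular with exponent $\gamma$. Then $v:=V(\cdot,\beta,c)$ belongs to $C^1([\ell,\infty))\cap C^3((\ell,\infty))$, with $v'>0$, $v''<0$, $v''(\ell+)=-\infty$ and $v'(x)=O(x^{\gamma-1})$. With $R:=-v'/v''$ and $R(\ell):=0$,
\begin{equation}\label{eq:hjb}
\delta v=D(v')+U_2+(rx+aR)v'\qquad\text{on }[\ell,\infty).
\end{equation}
The feedback rules $b^*(x)=I(v'(x))$ and $\pi^*(x)=\theta R(x)/(\sigma x)$ are optimal.
\end{theorem}

The theorem is stated in \cite{RWWY} for $\beta>0$, and the case $\beta=0$ follows from \eqref{eq:translate}. Since $D(z)\ge-r\beta z$, evaluating \eqref{eq:hjb} at $\ell$ gives
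\begin{equation}\label{eq:lip}
0<v'\le v'(\ell)\le\frac{\delta v(\ell)}{rc}.
\end{equation}
Differentiating \eqref{eq:hjb} and using \eqref{eq:roots} gives Black's equation for the risk tolerance $R$:
\begin{equation}\label{eq:black}
aR'=a(p-q)+\frac{rx-b^*}{R}-\frac{U_2'}{v'}\qquad\text{on }(\ell,\infty).
\end{equation}

\subsection{The Extremal Functions}
Let $n\in(0,p]\setminus\{1\}$. The power utility with relative risk aversion $1/n$ is
\[
u_n(t):=\frac n{n-1}\,t^{1-1/n}.
\]
For $y\ge c>0$, let $h=h_n(y,c)$ be the unique solution in $[1,\infty)$ of
\begin{equation}\label{eq:h}
y=c\,\frac{qh^n+nh^{-q}}{n+q},
\end{equation}
and define
\begin{equation}\label{eq:E}
\eta_n(y,c):=\frac{cq\,h^n}{n+q},\qquad
E_n(y,c):=\eta_n(y,c)\Bigl(1+\frac{n-1}{q+1}\,h^{-n-q}\Bigr)^{\frac n{n-1}}.
\end{equation}
Both functions are homogeneous of degree one. They extend continuously to $c=0$ by $\eta_n(y,0)=E_n(y,0)=y$. Finally, put
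\[
f_n:=u_n\circ E_n,\qquad m_n:=a(p-n)(n+q),\qquad
\Phi(y,\eta):=u_n(\eta)+\kappa u_n'(\eta)(y-\eta).
\]

\begin{lemma}\label{lma:ext}
Fix $c\ge0$, and write $f=f_n(\cdot,c)$ and $\eta_n=\eta_n(y,c)$ for $y\ge c$, $y>0$.
\begin{enumerate}
\item[(i)] The function $\Phi(y,\cdot)$ decreases up to $qy/(n+q)$ and increases thereafter. Moreover, $qy/(n+q)\le\eta_n\le y$, with equality on the left when $y=c$.
\item[(ii)] The function $f$ is $C^1$, and smooth for $y>c$. It satisfies
\[
f(y)=\Phi(y,\eta_n),\qquad f'(y)=u_n'(\eta_n),\qquad R_n(y,c):=-\frac{f'(y)}{f''(y)}=(n+q)\eta_n-qy .
\]
In particular, $E_n(y,c)$ is strictly increasing in $y$, and $E_n(y,c)\le y$.
\item[(iii)] $\delta f=\bigl(ry+aR_n+m_n\eta_n/(n-1)\bigr)f'$.
\end{enumerate}
\end{lemma}

For $n<p$ and $U=(u_n,0)$, Merton's formula \cite{Merton,HHJ} reads
\begin{equation}\label{eq:merton}
V^{\un}(x)=K_nu_n(x),\qquad K_n:=m_n^{-1/n}.
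\end{equation}
Note that $K_n\to\infty$ as $n\uparrow p$.

\begin{lemma}\label{lma:power}
Let $n\in(0,p)\setminus\{1\}$ and $U=(u_n,0)$. If $n>1$ or $\beta>0$, then
$V(x,\beta,c)\le K_nf_n(x,\beta+c)$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:dp}.

\subsection{A Universal Bound on the Risk Tolerance}
Fix $\beta\ge0$ and $c>0$. For $x\ge\ell$ and $h=h_p(x-\beta,c)$, define
\begin{equation}\label{eq:env}
\begin{aligned}
\bar R(x)&:=R_p(x-\beta,c)=\frac{pq}{p+q}\,c\,(h^p-h^{-q})=p(x-\beta)-pc\,h^{-q},\\
\bar b(x)&:=rx+ap\bar R(x)=r\beta+rc\,h^p .
\end{aligned}
\end{equation}
Since $m_p=0$, differentiating Lemma~\ref{lma:ext}(iii) gives
\begin{equation}\label{eq:blackbar}
a\bar R'=a(p-q)+\frac{r(x-\beta)}{\bar R},\qquad \bar R(\ell)=0 .
\end{equation}

\begin{proposition}\label{prop:env}
In the setting of Theorem~\ref{thm:source}, the following hold for $x\ge\ell$.
\begin{enumerate}
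\item[(i)] $R(x)\le\bar R(x)$.
\item[(ii)] If $b^*(x)=r\beta$, then $R(x)\ge\bar R(x)-\dfrac{U_2(x)-U_2(\ell)}{av'(x)}$.
\item[(iii)] The function $P(x):=rx+apR(x)$ satisfies
\[
P(x)=p\int_0^1I(tv'(x))\,t^{p-1}\md t+\frac p{v'(x)^p}\int_x^\infty v'(t)^{p-1}U_2'(t)\md t .
\]
Consequently, $b^*(x)\le P(x)\le\bar b(x)$.
\item[(iv)] $v$ is a concave function of $f_p(\cdot-\beta,c)$. This also holds for bounded pairs.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Part (i).} We have $b^*\ge r\beta$ and $U_2'>0$. Hence \eqref{eq:black} and \eqref{eq:blackbar} give $(R-\bar R)'<0$ wherever $R>\bar R$. Since $R(\ell)=\bar R(\ell)$, the difference never becomes positive.

\smallskip\noindent\textit{Part (ii).} As $b^*$ is nondecreasing, it equals $r\beta$ on $[\ell,x]$. At a point $t\le x$ with $R(t)<\bar R(t)$, the same two equations give $a(\bar R-R)'(t)\le U_2'(t)/v'(x)$. Integrate from the last point of $[\ell,x]$ at which $R=\bar R$.

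\smallskip\noindent\textit{Part (iii).} By \eqref{eq:black} and $r=apq$, we have $P'=p(P-b^*)/R-pU_2'/v'$. Therefore
\[
\bigl((v')^pP\bigr)'=pI(v')(v')^{p-1}v''-p(v')^{p-1}U_2' .
\]
By (i), $(v')^pP=O(x^{1-p(1-\gamma)})\to0$ at infinity. Integration over $(x,\infty)$ gives the formula. Its first term is at least $I(v'(x))$, and $P\le\bar b$ by (i).

\smallskip\noindent\textit{Part (iv).} With $f=f_p(\cdot-\beta,c)$, the derivative of $\log(v'/f')$ is $1/\bar R-1/R\le0$. Concavity passes to bounded pairs by Lemma~\ref{lma:basic}(ii).
\end{proof}

\section{The Exact Price of the Guarantees}\label{sec:price}
\subsection{The Main Result}
Define the \emph{index} of a contract $C=(x,\beta,c)$ by
\[
\cE(C):=E_p(x-\beta,c).
\]
It depends only on the contract and on $(r,\theta,\delta)$.

\begin{theorem}\label{thm:main}
Let $C$ be tighter than $C'$.
\begin{enumerate}
\item[(i)] If $\cE(C)\ge\cE(C')$, then $V_U(C)\ge V_U(C')$ for every $U\in\cU$.
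\item[(ii)] If $\cE(C)<\cE(C')$, then $V_U(C)<V_U(C')<\infty$ for some power pair
\begin{equation}\label{eq:powerpair}
U_1(b)=\frac{b^\gamma}\gamma,\qquad U_2(x)=\varepsilon\,\frac{x^\gamma}\gamma,\qquad \gamma\in(0,\gamma_*),\ \varepsilon>0 .
\end{equation}
For every prescribed exponent in $(0,\gamma_*)$, the same inequalities hold for some regular pair with that exponent.
\end{enumerate}
\end{theorem}

The last assertion shows that strengthening the growth condition of \cite{RWWY} does not improve the index. Comparing a contract with unconstrained ones gives its worst-case cost.

\begin{corollary}\label{cor:loss}
Let $C=(x,\beta,c)$ with $x>0$. Then $\cE(C)$ is the largest number $e$ such that $V_U(C)\ge V_U^{\un}(e)$ for all $U\in\cU$. Moreover,
\[
\sup_U\frac{V_U^{\un}(x)-V_U(C)}{V_U^{\un}(x)}=1-\Bigl(\frac{\cE(C)}x\Bigr)^{\gamma_*},
\]
where $U$ ranges over the pairs in $\cU$ with $0<V_U^{\un}(x)<\infty$. The supremum over the power pairs \eqref{eq:powerpair} is the same.
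\end{corollary}

The two floors enter the index differently. In the worst case the reserve $\beta$ is lost in full. The buffer keeps part of its value for every client, because its interest can be reinvested. Even when it absorbs all the remaining capital, the index equals $cE_p(1,1)$, where
\begin{equation}\label{eq:full}
E_n(1,1)=\frac q{n+q}\Bigl(\frac{n+q}{q+1}\Bigr)^{\frac n{n-1}} .
\end{equation}

\subsection{Comparison of Two Wealth Floors}
In this subsection we fix $0\le\beta<\ell_0<\ell$ and write
\[
v_0:=V(\cdot,\beta,\ell_0-\beta)\ \text{ on }[\ell_0,\infty),\qquad v:=V(\cdot,\beta,\ell-\beta)\ \text{ on }[\ell,\infty).
\]
The symbol $\partial$ denotes the superdifferential of a concave function relative to its domain. The key step is the following inequality, which does not involve the utilities.

\begin{proposition}\label{prop:key}
For a bounded pair, $v_0$ and $v$ are concave and Lipschitz. For every $x\ge\ell$ there are $y\in[\ell_0,x]$ and $z\ge0$ such that $z\in\partial v(x)\cap\partial v_0(y)$ and
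\begin{equation}\label{eq:key}
v(x)\ge v_0(y)+\kappa z(x-y).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat regular pairs. Indeed, along the approximation of Lemma~\ref{lma:basic}(ii), the value functions are concave and uniformly Lipschitz by \eqref{eq:lip}. The corresponding points $(y,z)$ therefore stay in a compact set. The supergradient inequalities and \eqref{eq:key} pass to a subsequential limit.

\smallskip\noindent\textit{Step 1: $v'\ge v_0'$ on $[\ell,\infty)$.}
Let $\Delta:=\ell-\ell_0$. Inclusion of the admissible sets and Lemma~\ref{lma:basic}(i) give
\begin{equation}\label{eq:sandwich}
v_0(x-\Delta)\le v(x)\le v_0(x),\qquad x\ge\ell .
\end{equation}
Since $v_0'(\infty)=0$, the nonnegative function $v_0-v$ tends to zero. If it failed to be nonincreasing, it would have a positive local maximum in $(\ell,\infty)$. At that point $v_0'=v'$ and $v_0''\le v''$, so the risk tolerances satisfy $R_0\le R$. Subtracting the two equations \eqref{eq:hjb} then gives $\delta(v_0-v)=av'(R_0-R)\le0$, a contradiction.

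\smallskip\noindent\textit{Step 2: a linear differential inequality.}
For $z>0$, let
\[
w(z):=\max_{x\ge\ell}\{v(x)-zx\},\qquad w_0(z):=\max_{y\ge\ell_0}\{v_0(y)-zy\},
\]
with maximizers $x(z)$ and $y(z)$. Then $w_0'=-y(z)$ and $zw_0''=R_0(y(z))$. Since $R_0(\ell_0)=0$, we have $w_0\in C^2((0,\infty))$. The same statements hold for $w$. Put
\[
\cL w:=az^2w''+(\delta-r)zw'-\delta w .
\]
Equation \eqref{eq:hjb} becomes
\[
\cL w+D(z)+U_2(x(z))=0,\qquad 0<z\le v'(\ell).
\]
Likewise, $\cL w_0+D(z)+U_2(y(z))$ vanishes for $z\le v_0'(\ell_0)$. For larger $z$ it equals $r\ell_0z+D(z)+U_2(\ell_0)-\delta v_0(\ell_0)$. The derivative of this expression is $r\ell_0-I(z)$, which is nonnegative by Proposition~\ref{prop:env}(iii) applied to $v_0$ at $\ell_0$. Hence
\[
\cL w_0+D(z)+U_2(y(z))\ge0,\qquad z>0 .
\]
Step~1 gives $y(z)\le x(z)$. Thus $d:=w_0-w$ satisfies
\[
\cL d\ge U_2(x(z))-U_2(y(z))\ge0,\qquad 0<z\le v'(\ell).
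\]

\smallskip\noindent\textit{Step 3: factorization.}
Let $k:=zd'-(q+1)d$. By \eqref{eq:roots},
\[
\cL d=a\bigl(zk'+(p-1)k\bigr),
\]
so $z^{p-1}k$ is nondecreasing on $(0,v'(\ell)]$. We have $d'=x(z)-y(z)\ge0$, and $0\le d\le z\Delta$ by \eqref{eq:sandwich}. Hence $z^{p-1}k\ge-(q+1)\Delta z^p$, and letting $z\downarrow0$ shows that $k\ge0$ on the whole interval.

Take $z=v'(x)$ and $y=y(z)$. Then $k(z)\ge0$ reads
\[
z(x-y)\ge(q+1)\bigl[v_0(y)-v(x)+z(x-y)\bigr],
\]
which is \eqref{eq:key}.
\end{proof}

The next proposition integrates \eqref{eq:key}. It says that a client who is more risk-averse than an extremal one under the lower floor suffers less when the floor is raised.

\begin{proposition}\label{prop:comp}
Consider a bounded pair. Let $n\in(0,p]\setminus\{1\}$ and $\ell'\in[0,\ell_0]$, and put
\[
\psi_0:=f_n(\cdot,\ell'),\qquad \psi:=f_n(\cdot,\ell).
\]
Suppose that $\psi(\ell)>\psi_0(\ell_0)$, and that $v_0=g\circ\psi_0$ for a concave function $g$ on $J:=\psi_0([\ell_0,\infty))$. Then $v\ge g\circ\psi$ on $[\ell,\infty)$.
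\end{proposition}

\begin{proof}
Both $\psi_0$ and $\psi$ increase strictly to $u_n(\infty)$, so $\psi$ takes values in the interior of $J$. Hence $G:=v-g\circ\psi$ is locally Lipschitz on $[\ell,\infty)$.

Suppose that $G(x)<0$. Take $(y,z)$ from Proposition~\ref{prop:key}, and let $\eta:=\eta_n(y,\ell')$. By Lemma~\ref{lma:ext}(ii), $\psi_0(y)=\Phi(y,\eta)$ and $\psi_0'(y)=u_n'(\eta)>0$. The chain rule for one-sided derivatives gives $z/u_n'(\eta)\in\partial g(\psi_0(y))$. Therefore
\[
0\le\kappa z(x-y)\le v(x)-v_0(y)<g(\psi(x))-g(\psi_0(y))\le\frac z{u_n'(\eta)}\bigl(\psi(x)-\psi_0(y)\bigr).
\]
It follows that $z>0$, that $\psi(x)>\psi_0(y)$, and that
\[
\Phi(x,\eta)=\psi_0(y)+\kappa u_n'(\eta)(x-y)<\psi(x)=\Phi\bigl(x,\eta_n(x,\ell)\bigr).
\]

By Lemma~\ref{lma:ext}(i), $\eta_n(\ell,\ell)$ minimizes $\Phi(\ell,\cdot)$, so $x>\ell$. By the same lemma, $\Phi(x,\cdot)$ increases to the right of $\eta_n(x,\ell)$, so $\eta<\eta_n(x,\ell)$. If $v$ and $g\circ\psi$ are differentiable at $x$, the concavity of $g$ now gives
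\[
(g\circ\psi)'(x)\le\frac z{u_n'(\eta)}\,u_n'\bigl(\eta_n(x,\ell)\bigr)<z=v'(x).
\]
Thus $G(\ell)\ge0$, and $G'>0$ almost everywhere on $\{G<0\}$. Since $G$ is locally absolutely continuous, $G\ge0$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Part (i).} By truncation we may take $U$ bounded. Lemma~\ref{lma:basic}(i) gives $V(C)\ge V(x-\beta+\beta',\beta',c)$, and these two contracts have the same index. We may thus assume $\beta=\beta'$, and then $\beta=\beta'=0$ by \eqref{eq:translate}. If $c=c'$, then $x\ge x'$ and the claim follows from monotonicity.

Suppose that $0<c'<c$. Proposition~\ref{prop:env}(iv) gives $V(\cdot,0,c')=g\circ f_p(\cdot,c')$ with $g$ concave and nondecreasing. By homogeneity, $f_p(c,c)>f_p(c',c')$. Proposition~\ref{prop:comp}, with $n=p$, $\ell'=\ell_0=c'$ and $\ell=c$, yields
\[
V(C)\ge g\bigl(f_p(x,c)\bigr)\ge g\bigl(f_p(x',c')\bigr)=V(C').
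\]

Suppose finally that $0=c'<c$, so that $x'\le\cE(C)$ and $\cE(C)>0$. For $\lambda\in(0,1)$ and small $\varepsilon>0$, we have $E_p(\lambda x'+\varepsilon,\varepsilon)\le\lambda x'+\varepsilon\le\cE(C)$. The previous case and Lemma~\ref{lma:basic}(i) give
\[
V(C)\ge V(\lambda x'+\varepsilon,0,\varepsilon)\ge V^{\un}(\lambda x').
\]
Multiply any strategy for $C'$ by $\lambda$ and let $\lambda\uparrow1$. Monotone convergence gives $V(C)\ge V(C')$.

\smallskip\noindent\textit{Part (ii).} Let $U=(u_n,0)$ with $1<n<p$, and let $C$ be any contract. Part (i) and \eqref{eq:merton} give the lower bound in
\[
K_nu_n(\cE(C))\le V_U(C)\le\frac{u_n(r\beta)}\delta+K_nf_n(x-\beta,c).
\]
The upper bound follows from \eqref{eq:translate}, the inequality $u_n(r\beta+b)\le u_n(r\beta)+u_n(b)$, and Lemma~\ref{lma:power}. Since $K_n\to\infty$ and $f_n$ is continuous in $n$,
\begin{equation}\label{eq:limit}
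\lim_{n\uparrow p}\frac{V_{(u_n,0)}(C)}{K_n}=u_p(\cE(C)).
\end{equation}

If $\cE(C)<\cE(C')$, it follows that $V_U(C)<V_U(C')<\infty$ for $n$ close to $p$. By \eqref{eq:moment}, these inequalities persist for $(u_n,\varepsilon u_n)$ with small $\varepsilon>0$. They also persist if we truncate $(u_n,0)$ at a high level and then apply Lemma~\ref{lma:basic}(ii) with any prescribed exponent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
The first assertion is Theorem~\ref{thm:main} with $C'=(e,0,0)$. For the second, let $U$ be bounded, let $0<\varepsilon<e\le x$, and put $f:=f_p(\cdot,\varepsilon)$. By Proposition~\ref{prop:env}(iv), $V(\cdot,0,\varepsilon)$ is a nonnegative concave function of $f$. Also, $V(x+\varepsilon,0,\varepsilon)\ge V^{\un}(x)$. Hence
\[
V^{\un}(e)\ge V(e,0,\varepsilon)\ge\frac{f(e)-f(\varepsilon)}{f(x+\varepsilon)-f(\varepsilon)}\,V^{\un}(x).
\]
Letting $\varepsilon\downarrow0$ gives $V^{\un}(e)\ge(e/x)^{\gamma_*}V^{\un}(x)$. This extends to $\cU$ by truncation and is trivial for $e=0$. The choice $e=\cE(C)$ bounds the supremum from above. By \eqref{eq:limit} and \eqref{eq:moment}, the power pairs approach the bound.
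\end{proof}

\subsection{More Risk-Averse Clients}
The extremal clients in \eqref{eq:limit} have relative risk aversion close to $1/p$. A lower bound on risk aversion leads to another member of the family \eqref{eq:E}.

For $n\in(0,p)\setminus\{1\}$, let $\cU_n$ consist of the pairs of real functions on $(0,\infty)$ of the form $U_i=g_i\circ u_n$, with $g_i$ concave and nondecreasing. For smooth increasing utilities, this means that relative risk aversion is at least $1/n$. We set $U_i(0):=U_i(0+)$. By \eqref{eq:moment}, expected utilities are well defined in $[-\infty,\infty)$.

\begin{theorem}\label{thm:averse}
Let $n\in(0,p)\setminus\{1\}$, and let $C=(x,\beta,c)$ with $\beta>0$.
\begin{enumerate}
\item[(i)] For every $U\in\cU_n$ and every $e$ with $0<e<E_n(x-\beta,c)$, we have $V_U(C)\ge V_U^{\un}(e)$.
\item[(ii)] For $U=(u_n,0)$ and every $e>E_n(x,\beta+c)$, we have $V_U(C)<V_U^{\un}(e)$.
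\end{enumerate}
\end{theorem}
The two thresholds have the same limit as $\beta\downarrow0$, so the bound is sharp in that limit. The proof is given in Appendix~\ref{app:price}.

\section{Sharp Limits on the Optimal Strategies}\label{sec:policy}
The estimates obtained in \cite[Theorem~4.9]{RWWY} and its proof are
\[
\pi^*(x)\le\frac{\theta p}\sigma,\qquad b^*(x)\le ap(p+q)x .
\]
They do not depend on the floors. The next theorem gives the best possible replacements.

\begin{theorem}\label{thm:policy}
Let $\beta,c>0$, $x>\beta+c$ and $\gamma\in(0,\gamma_*)$. Over all regular pairs with exponent $\gamma$,
\[
\sup_U\pi^*(x)=\frac{\theta\bar R(x)}{\sigma x},\qquad \sup_Ub^*(x)=\bar b(x),
\]
where $\bar R$ and $\bar b$ are given by \eqref{eq:env}.
\end{theorem}

We have $\bar R(x)<px$ and $\bar R(x)/x\to p$ as $x\to\infty$. Thus both estimates of \cite{RWWY} can be improved at every wealth level, although neither constant can be lowered uniformly in $x$.

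In the experiments of \cite{RWWY}, a higher benefit floor reduces the risky position. This can fail by an arbitrarily large factor under the assumptions of that article.

\begin{theorem}\label{thm:example}
Let $0<\beta_1<\beta_2<\ell<x$ and $\gamma\in(0,\gamma_*)$. There is $s\in(0,1)$ such that the regular pairs
\begin{equation}\label{eq:logistic}
U_1^k(b)=\frac{b^\gamma}k,\qquad U_2^k(t)=\frac s{s+(1-s)e^{-k(t-x)}}
\end{equation}
have the following property under the wealth floor $\ell$. As $k\to\infty$, the optimal proportion $\pi^*(x)$ tends to zero under the benefit floor $r\beta_1$, and to a positive limit under the higher benefit floor $r\beta_2$.
\end{theorem}

The utility $U_2^k$ represents a bonus that is earned around the level $x$. Under the lower benefit floor, retained interest carries the fund across this level quickly enough. Under the higher floor less interest is retained, and the manager uses the risky asset to shorten the wait. Both theorems are proved in Appendix~\ref{app:policy}.

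\section{Numerical Experiments}\label{sec:num}
We evaluate the formulas at the baseline of \cite[Section~6]{RWWY}: $r=0.049$, $\delta=0.082$, $\theta=0.135$, $\sigma=0.2$ and $x_0=1$. Then $p\approx5.5843$, $q\approx0.9629$ and $\gamma_*\approx0.8209$. Only the scalar equation \eqref{eq:h} has to be solved.

Table~\ref{tab:loss} compares the reported losses with Corollary~\ref{cor:loss}. The reported values use the exponent $0.2$, so a utility loss $L$ corresponds to the wealth loss $1-(1-L)^5$. Most of the worst-case wealth loss is the reserve $\beta$, which is $71.4\%$ of the capital in Scenarios~1 and~2 and $81.6\%$ in Scenario~3.

\begin{table}[ht]
\centering
\caption{Losses (\%) for the utilities of \cite{RWWY} and in the worst case.}\label{tab:loss}
\begin{tabular}{llcccc}
\toprule
&&\multicolumn{2}{c}{Utility loss}&\multicolumn{2}{c}{Wealth loss}\\
Scenario&$(b_0,\alpha)$&\cite{RWWY}&Worst case&\cite{RWWY}&Worst case\\
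\midrule
1&$(0.035,0.95)$&1.12&72.5&5.5&79.2\\
2&$(0.035,0.8)$&0.66&66.5&3.3&73.6\\
3&$(0.04,0.8)$&0.89&75.1&4.4&81.6\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:full} isolates the wealth floor. It takes a full capital guarantee, $\alpha=1$, lets $b_0\downarrow0$, and evaluates \eqref{eq:full}.

\begin{table}[ht]
\centering
\caption{Worst-case wealth loss from a full capital guarantee.}\label{tab:full}
\begin{tabular}{lcccc}
\toprule
Lower bound on relative risk aversion&None&0.8&2&5\\
\midrule
Wealth loss (\%)&36.2&20.8&11.7&5.6\\
\bottomrule
\end{tabular}
\end{table}

Finally, at the initial wealth of Scenario~1, Theorem~\ref{thm:policy} lowers the bound on $\pi^*$ from about $3.77$ to about $0.364$, and the bound on $b^*$ from about $0.333$ to about $0.076$.

\section{Conclusion}\label{sec:concl}
In the retirement model with minimum guarantees, the explicit function $f_p$ determines the worst case over preferences. It gives the capital that compensates every client for a tighter contract and the largest relative utility loss. For positive reserve and buffer, it also gives the least upper bounds on optimal investment and payout.

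Two questions remain open. Theorem~\ref{thm:averse} does not identify the exact worst case in $\cU_n$ for a fixed positive benefit floor. Theorem~\ref{thm:main} does not compare two contracts when one has the larger reserve and the other the larger buffer.

\begin{thebibliography}{99}
\bibitem{Browne} S.~Browne. Survival and growth with a liability: optimal portfolio strategies in continuous time. \emph{Math. Oper. Res.} 22 (1997), 468--493.
\bibitem{DFG} M.~Di Giacinto, S.~Federico and F.~Gozzi. Pension funds with a minimum guarantee: a stochastic control approach. \emph{Finance Stoch.} 15 (2011), 297--342.
\bibitem{EJ} N.~El Karoui and M.~Jeanblanc-Picqu\'e. Optimization of consumption with labor income. \emph{Finance Stoch.} 2 (1998), 409--440.
\bibitem{FGG} S.~Federico, P.~Gassiat and F.~Gozzi. Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation. \emph{Finance Stoch.} 19 (2015), 415--448.
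\bibitem{GPS} T.~U. Gang, S.~Park and Y.~H. Shin. Retirement planning with borrowing constraints and income support. arXiv:2611.33603, 2026.
\bibitem{HP} H.~He and H.~F. Pag\`es. Labor income, borrowing constraints, and equilibrium asset prices. \emph{Econom. Theory} 3 (1993), 663--696.
\bibitem{HHJ} M.~Herdegen, D.~Hobson and J.~Jerome. An elementary approach to the Merton problem. \emph{Math. Finance} 31 (2021), 1218--1239.
\bibitem{JS} B.~A. Jensen and C.~S\o rensen. Paying for minimum interest rate guarantees: who should compensate who? \emph{Eur. Financ. Manag.} 7 (2001), 183--211.
\bibitem{KZ} S.~K\"allblad and T.~Zariphopoulou. On the Black's equation for the risk tolerance function. arXiv:1705.07472, 2017.
\bibitem{KLSS} I.~Karatzas, J.~P. Lehoczky, S.~P. Sethi and S.~E. Shreve. Explicit solution of a general consumption/investment problem. \emph{Math. Oper. Res.} 11 (1986), 261--294.
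\bibitem{Merton} R.~C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory} 3 (1971), 373--413.
\bibitem{Munk} C.~Munk. Optimal consumption/investment policies with undiversifiable income risk and liquidity constraints. \emph{J. Econom. Dynam. Control} 24 (2000), 1315--1343.
\bibitem{Pratt} J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica} 32 (1964), 122--136.
\bibitem{RWWY} Z.~Ren, S.~Wang, T.~K. Wong and S.~C.~P. Yam. Retirement planning with minimum guarantees for both beneficiaries and fund managers. arXiv:2610.06504, 2026.
\bibitem{TZ} W.~Tian and Z.~Zhu. Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint. arXiv:2210.01016, 2022.
\bibitem{Xia} J.~Xia. Risk aversion and portfolio selection in a continuous-time model. \emph{SIAM J. Control Optim.} 49 (2011), 1916--1937.
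\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs for the Statements in Section~\ref{sec:form}}\label{app:form}
\paragraph{Proof of Lemma~\ref{lma:basic}.}
\textit{Part (i).} If $(b,\varphi)$ generates $X$, then $(b+r(s+t),\varphi)$ generates $X+s+t$. The new strategy is admissible for the new contract and has at least the same utility. Monotonicity follows from $V(x+t,\beta,c)\ge V(x+t,\beta,c+t)$.

\smallskip\noindent\textit{Part (ii).} Let $\omega$ be a smooth probability density with compact support in $(0,1)$, and put
\[
U_i^k(t):=\int_0^1U_i(t+s/k)\,\omega(s)\md s+\frac{(1+t)^\gamma}k .
\]
The integral is smooth, bounded, Lipschitz and nondecreasing in $t$. For $i=1$ it is also concave, so its derivative is $O(1/t)$. Hence $U^k$ is regular with exponent $\gamma$. Each $U_i$ is uniformly continuous, so $|U_i^k(t)-U_i(t)|\le\varepsilon_k(1+t)^\gamma$ with $\varepsilon_k\to0$. The claim follows from \eqref{eq:moment}. \qed

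\section{Proofs for the Statements in Section~\ref{sec:dp}}\label{app:dp}
\paragraph{Proof of Lemma~\ref{lma:ext}.}
Since $u_n''(\eta)=-u_n'(\eta)/(n\eta)$,
\begin{equation}\label{eq:dPhi}
\partial_\eta\Phi(y,\eta)=\frac{u_n'(\eta)}{(q+1)n\eta}\bigl[(n+q)\eta-qy\bigr].
\end{equation}
This gives the monotonicity in (i). The other claims of (i) and (ii) are immediate for $c=0$, so let $c>0$. By \eqref{eq:h} and \eqref{eq:E},
\[
y-\eta_n=\frac nq\,\eta_nh^{-n-q},\qquad h\frac{\md\eta_n}{\md h}=n\eta_n,\qquad
h\frac{\md y}{\md h}=\frac{cnq}{n+q}(h^n-h^{-q})=(n+q)\eta_n-qy .
\]
The first and third identities complete (i). The first also gives
\[
\Phi(y,\eta_n)=u_n(\eta_n)\Bigl(1+\frac{n-1}{q+1}h^{-n-q}\Bigr)=f(y).
\]
The other two give $\md\eta_n/\md y=n\eta_n/[(n+q)\eta_n-qy]$ for $y>c$. With \eqref{eq:dPhi}, we obtain
\[
f'=\kappa u_n'(\eta_n)+\frac{u_n'(\eta_n)}{q+1}=u_n'(\eta_n),
\]
which extends continuously to $y=c$. Differentiating again gives the formula for $R_n$. By (i), $f(y)\le\Phi(y,y)=u_n(y)$, so $E_n(y,c)\le y$.

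For (iii), note that $\delta\kappa=r-aq$ and $m_n=\delta n-(n-1)(r+an)$ by \eqref{eq:roots}. Therefore
\[
\frac{\delta f}{f'}=\frac{\delta n}{n-1}\eta_n+(r-aq)(y-\eta_n)=ry+a\bigl[(n+q)\eta_n-qy\bigr]+\frac{m_n\eta_n}{n-1}.
\]
This is the claimed identity. \qed

\paragraph{Proof of Lemma~\ref{lma:power}.}
For $\ell=\beta+c=0$ this is \eqref{eq:merton}. Otherwise take $\ell'\in(0,\ell)$ and put $F:=K_nf_n(\cdot,\ell')$. On $[\ell,\infty)$ this function is smooth, strictly concave and bounded below. Since $F'=K_n\eta_n^{-1/n}$,
\[
\sup_{b>0}\{u_n(b)-bF'\}=\frac{(F')^{1-n}}{n-1}=\frac{m_n\eta_n}{n-1}F',\qquad
\sup_\varphi\Bigl\{\theta\varphi F'+\frac{\varphi^2}2F''\Bigr\}=aR_nF' .
\]
By Lemma~\ref{lma:ext}(iii) and It\^o's formula,
\[
e^{-\delta t}F(X(t))+\int_0^te^{-\delta s}u_n(b(s))\md s
\]
is a local supermartingale for every admissible strategy. It is bounded below because $n>1$ or $\beta>0$, so it is a supermartingale. Letting $t\to\infty$ and using Fatou's lemma gives $V(x,\beta,c)\le F(x)$. Now let $\ell'\uparrow\ell$. \qed

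\section{Proofs for the Statements in Section~\ref{sec:price}}\label{app:price}
\paragraph{Proof of Theorem~\ref{thm:averse}.}
Part (ii) follows from Lemma~\ref{lma:power} and \eqref{eq:merton}. For $c=0$, part (i) follows from Lemma~\ref{lma:basic}(i), so let $c>0$. Truncation preserves $\cU_n$, so we may take $U$ bounded above. Fix $0<\varepsilon<\min\{\beta,c\}$. After adding constants, $U$ is a bounded pair for the reserve $\varepsilon$.

\smallskip\noindent\textit{Step 1: $V(\cdot,\varepsilon,\varepsilon)$ is a concave function of $u_n$.}
For $\lambda\in(0,1)$, consider the power mean
\[
M(s,t):=u_n^{-1}\bigl(\lambda u_n(s)+(1-\lambda)u_n(t)\bigr),\qquad s,t>0 .
\]
It is smooth, concave, homogeneous of degree one, and at least $\min\{s,t\}$. Hence $\nabla M(\xi)\cdot\xi=M(\xi)$ and $\nabla M(\xi)\cdot\zeta\ge M(\zeta)$ for all $\xi,\zeta\in(0,\infty)^2$.

Take two strategies admissible for the reserve $\varepsilon$ and buffer $\varepsilon$, with any initial capitals. Collect their benefits, exposures and wealth processes in vectors $\mathbf b$, $\boldsymbol\varphi$ and $\mathbf X$. By It\^o's formula, $M(\mathbf X)$ is the wealth generated by
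\[
\varphi:=\nabla M(\mathbf X)\cdot\boldsymbol\varphi,\qquad
b:=\nabla M(\mathbf X)\cdot\mathbf b-\tfrac12\boldsymbol\varphi^\top\nabla^2M(\mathbf X)\boldsymbol\varphi\ \ge\ M(\mathbf b).
\]
This strategy respects both floors. Since each $g_i$ is concave and nondecreasing, its utility is at least the $\lambda$-average of the two original utilities. Taking suprema proves the claim.

\smallskip\noindent\textit{Step 2: comparison.}
Put $x_\varepsilon:=x-\beta+\varepsilon$ and $e_\varepsilon:=E_n(x_\varepsilon,c+\varepsilon)$. For small $\varepsilon$, we have $E_n(c+\varepsilon,c+\varepsilon)>2\varepsilon$. Proposition~\ref{prop:comp} then applies with reserve $\varepsilon$, $\ell'=0$, $\ell_0=2\varepsilon$ and $\ell=c+\varepsilon$. Together with Lemma~\ref{lma:basic}(i), it gives
\[
V(C)\ge V(x_\varepsilon,\varepsilon,c)\ge V(e_\varepsilon,\varepsilon,\varepsilon)\ge V^{\un}(e_\varepsilon-2\varepsilon).
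\]
Finally, $e_\varepsilon-2\varepsilon\to E_n(x-\beta,c)>e$ as $\varepsilon\downarrow0$. \qed

\section{Proofs for the Statements in Section~\ref{sec:policy}}\label{app:policy}
\paragraph{Proof of Theorem~\ref{thm:policy}.}
The upper bounds are Proposition~\ref{prop:env}(i) and (iii). To approach them, let $\varepsilon>0$, $\tau\in(0,1)$ and $M>r\beta$. Take $U_2(t)=\varepsilon t/(1+t)$, and choose $U_1$ so that the pair is regular and
\[
U_1'(r\beta)=1,\qquad U_1'(M)=\tau,\qquad \int_M^\infty U_1'(b)^p\md b\le\varepsilon .
\]
This is possible because $p(1-\gamma)>1$: let $U_1'$ fall steeply after $M$ and then follow a small multiple of $b^{\gamma-1}$. By Fubini's theorem,
\begin{equation}\label{eq:Ibound}
p\int_0^1I(t)t^{p-1}\md t=r\beta+\int_{r\beta}^\infty U_1'(b)^p\md b\le M+\varepsilon .
\end{equation}
Also, $t^{1/p}v'(t)$ is nonincreasing, because $R(t)\le\bar R(t)\le pt$.

For the investment bound, take $\tau=2^{-1/p}$ and $M>\bar b(2x)$. Then $b^*(2x)<M$, so $v'(2x)>\tau$ and $v'(x)>1$. Hence $b^*(x)=r\beta$, and Proposition~\ref{prop:env}(ii) gives $R(x)\ge\bar R(x)-\varepsilon/a$.

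For the payout bound, take $x'\in(\ell,x)$, $\tau=(x'/x)^{1/p}$ and $M\in(r\beta,\bar b(x'))$. If $v'(x')\ge1$, then Proposition~\ref{prop:env}(ii)--(iii) and \eqref{eq:Ibound} give
\[
\bar b(x')-p\varepsilon\le P(x')\le M+\varepsilon+p\varepsilon ,
\]
which is false for small $\varepsilon$. Hence $v'(x')<1$, so $v'(x)<\tau$ and $b^*(x)>M$. Let $M\uparrow\bar b(x')$ and then $x'\uparrow x$. \qed

\paragraph{Proof of Theorem~\ref{thm:example}.}
Fix $s\in(0,1)$ and $\beta\in(0,\ell)$, and put $\rho:=r(x-\beta)$. Let $v_k$, $R_k$ and $b_k^*$ correspond to \eqref{eq:logistic}, with reserve $\beta$ and buffer $\ell-\beta$. We show that
\begin{equation}\label{eq:Rlimit}
\lim_{k\to\infty}aR_k(x)=\bigl[(1-s)a\bar R(x)-s\rho\bigr]^+ .
\end{equation}

\smallskip\noindent\textit{Step 1: the value near $x$.}
By \eqref{eq:moment}, $\delta v_k\le1+o(1)$ locally uniformly. The $v_k$ are therefore uniformly Lipschitz by \eqref{eq:lip}. For $t>x$, keeping wealth constant gives $\delta v_k(t)\ge U_2^k(t)\to1$. Hence $\delta v_k(t_k)\to1$ whenever $t_k\to x$. Since $b_k^*\le\bar b$, we also have $U_1^k(b_k^*(t_k))\to0$. Equation \eqref{eq:hjb} thus gives
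\begin{equation}\label{eq:near}
\bigl(rt_k-b_k^*(t_k)+aR_k(t_k)\bigr)v_k'(t_k)=1-U_2^k(t_k)+o(1).
\end{equation}
Take $t_k=x$. As $U_2^k(x)=s$ and $R_k\le\bar R$, we find $\liminf_kv_k'(x)>0$. Since $(U_1^k)'(r\beta)\to0$, it follows that $b_k^*=r\beta$ on $[\ell,x]$ for large $k$.

\smallskip\noindent\textit{Step 2: the limit of the risk tolerance.}
Let $x_k:=x-k^{-1/2}$. Then $U_2^k(x_k)\to0$, so Proposition~\ref{prop:env}(i)--(ii) gives $R_k(x_k)\to\bar R(x)$. By \eqref{eq:near},
\[
\bigl(\rho+a\bar R(x)\bigr)v_k'(x_k)\to1,\qquad \bigl(\rho+aR_k(x)\bigr)v_k'(x)\to1-s .
\]
Pass to a subsequence along which $R_k(x)\to L\in[0,\bar R(x)]$. Since $v_k'(x)\le v_k'(x_k)$,
\begin{equation}\label{eq:L}
\rho+aL\ge(1-s)\bigl(\rho+a\bar R(x)\bigr).
\end{equation}
By \eqref{eq:black} and $R_k\le\bar R$, the derivatives $(R_k^2)'$ are bounded above on $(\ell,x]$, uniformly in $k$. If $L>0$, then $R_k\ge L/2$ on $[x_k,x]$ for large $k$, and so
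\[
\frac{v_k'(x)}{v_k'(x_k)}=\exp\Bigl(-\int_{x_k}^x\frac{\md t}{R_k(t)}\Bigr)\to1 .
\]
Thus \eqref{eq:L} is an equality whenever $L>0$. This proves \eqref{eq:Rlimit}.

\smallskip\noindent\textit{Step 3: the choice of $s$.}
By \eqref{eq:h}, \eqref{eq:env} and $r=apq$,
\[
\frac{a\bar R(x)}\rho=\frac{h^{p+q}-1}{qh^{p+q}+p},\qquad h=h_p(x-\beta,\ell-\beta).
\]
This ratio increases strictly with $h$. In turn, $h$ increases strictly with $(x-\beta)/(\ell-\beta)$, and hence with $\beta$. Choose $s$ so that $s/(1-s)$ lies strictly between the values of the ratio at $\beta_1$ and at $\beta_2$. The limit \eqref{eq:Rlimit} is then zero for $\beta_1$ and positive for $\beta_2$. \qed

\end{document}
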